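# The response function sets the sample complexity of residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale of the residual branch strongly affects how well a deep residual network generalizes. Fischer, Dahmen and Helias proposed to choose it by maximizing the response function $\chi$, which measures the sensitivity of the untrained network to its input. We prove that this quantity governs the trained network. For bias-free Bayesian residual networks with saturating activation and finite width $N$, the number of samples needed to generalize is $1/\chi$, up to constant factors, as soon as $N$ exceeds $1/\chi$ by a polylogarithmic factor. For narrower networks it equals $N$, up to logarithms. The bounds are uniform in depth, residual scaling and input scale. They hold for every odd classification task on non-degenerate data once the signal reaches the non-linear range of the activation. Consequently, the scaling of maximal response and the scaling that needs the fewest samples obey the same formula. Wide unscaled networks of depth $L$ need of order $L^{1-2/\pi}$ samples, whereas $O(N\ln L)$ samples always suffice. Narrow networks can therefore generalize with exponentially fewer samples than wide ones.

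## I. Introduction

Skip connections make very deep networks trainable [1], and multiplying the residual branch by a small factor $\rho$ improves them further [2]. One line of research explains the choice $\rho\propto1/\sqrt L$ by stability. With it, signals and gradients stay bounded [3, 4], the limits of large width and large depth commute [5], and hyperparameters transfer across depths [6]. These arguments do not say what a different choice costs in generalization.

Another line uses signal propagation at initialization as a proxy for performance after training [7, 8]. Fischer, Dahmen and Helias [9] derived the response function of residual networks (ResNets) from a field theory of the network prior. They observed that it peaks at an intermediate scaling, and estimated the position of the peak by a saturation argument. In their experiments with Langevin training, a scaling near the peak generalized better. They left open the analysis of the Bayesian posterior, which describes these trained networks.

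It is not evident that the response should matter after training. It is a derivative, taken at infinite width and at typical random weights. Training moves a finite network to weights that may be exponentially unlikely under the prior, and these weights could undo a poor choice of $\rho$.

We here determine when they can, and what generalization costs when they cannot. The contributions are the following:

- we prove matching upper and lower bounds which identify the sample complexity of a wide Bayesian ResNet with its inverse response;
- we show that finite width cuts this law off at $N$ samples, up to logarithms;
- we prove that the formula of [9] gives the scaling that is optimal for generalization, including its logarithmic dependence on the input scale;
- we control the kernel of a non-linear ResNet in operator norm on almost $N$ inputs, with exponentially small failure probability and only logarithmic losses in depth.

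Section II defines the setting and states the main theorem. Section III derives it from two properties of the network prior and applies it to the residual scaling. The appendices prove these two properties.

## II. Response and learning in finite residual networks

We consider the architecture of [9] with zero biases, as in the training experiments of that work:

$$
h^{(0)}=\sqrt\kappa\,W^{\rm in}x,\qquad
h^{(l+1)}=h^{(l)}+\frac{\rho}{\sqrt N}W^{(l+1)}\phi(h^{(l)}),\qquad
f(x)=\frac{w\cdot\phi(h^{(L)})}{\sqrt N}.\tag{1}
$$

Here $x\in\mathbb R^d$ is a unit vector and $h^{(l)}\in\mathbb R^N$. Under the prior $Q_0$, all entries of $\theta=(W^{\rm in},W^{(1)},\dots,W^{(L)},w)$ are independent standard Gaussians. The input scale $\kappa\in(0,1]$ and the scaling $\rho\in(0,1]$ are called $K^{(0)}$ and $\rho\sigma_w$ in [9].

The activation $\phi$ is odd, $\phi(\infty)=1$, and $\phi'$ is a strictly positive Schwartz function. We also assume that $u\phi'(u)/\phi(u)$ is non-increasing for $u>0$. Both $\mathrm{erf}$ and $\tanh$ satisfy these conditions.

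### A. Response function

For a standard Gaussian $Z$, let

$$V(k)=\mathbb E\,\phi(\sqrt kZ)^2,\qquad b(k)=\big[\mathbb E\,\phi'(\sqrt kZ)\big]^2 .$$

The infinite-width variance $k_l$, the layer response $r_l$ and the output response $\chi$ are

$$
k_{l+1}=k_l+\rho^2V(k_l),\qquad r_{l+1}=(1+\rho^2b_l)\,r_l,\qquad \chi=b_L\,r_L,\tag{2}
$$

with $k_0=r_0=\kappa$ and $b_l=b(k_l)$. Thus $\chi$ is the derivative of the infinite-width output kernel with respect to $x\cdot x'$ at $x\cdot x'=0$. Up to a factor independent of $\rho$ and $L$, it is the off-diagonal response $\chi^{\rm out}_{\alpha\beta}$ of [9] at orthogonal inputs.

Define

$$\delta=1-\frac2\pi,\qquad \Delta=L\ln\big(1+\rho^2\phi'(0)^2\big)-\ln\frac1\kappa .$$

Appendix A shows that, up to factors depending only on $\phi$,

$$
\chi\asymp\begin{cases}e^{\Delta}&\Delta\le0,\\ (1+\Delta)^{-\delta}&\Delta\ge0.\end{cases}\tag{3}
$$

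The exponent $\delta$ was found by Yang and Schoenholz [8], for the decay of correlations in closely related infinite-width ResNets.

### B. Trained networks

A task consists of a distribution $\mu$ on the unit sphere and a measurable label $y(x)\in\{\pm1\}$. Since the network is odd, we take $y$ to be odd. We assume that for independent $x,x'\sim\mu$

$$
\bar J=\mathbb E\,J(x,x')<\infty,\qquad J(x,x')=\big(1-(x\cdot x')^2\big)^{-1/2}.\tag{4}
$$

This holds, for example, if $d\ge3$ and $\mu$ has a bounded density. The task is *linearly separable* if there is a vector $u$ with $y(x)\,u\cdot x>0$ almost surely.

Let $\sigma(u)=1/(1+e^{-u})$, and let $\mathcal L=-\ln\sigma$ be the cross-entropy loss. For a training set $\mathcal T$ of $P$ independent samples, the posterior is

$$
Q_{\mathcal T}(d\theta)\propto e^{-\mathcal L_{\mathcal T}(\theta)}Q_0(d\theta),\qquad \mathcal L_{\mathcal T}=\sum_{\alpha=1}^P\mathcal L\big(y(x_\alpha)f(x_\alpha)\big).
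$$

It is the stationary law of Langevin training of all layers with weight decay. The generalization error is the probability assigned to the wrong label of a new input:

$$\operatorname{err}(\theta)=\mathbb E_x\,\sigma(-y(x)f(x)),\qquad \mathcal E(P)=\mathbb E_{\mathcal T}\,\mathbb E_{Q_{\mathcal T}}\operatorname{err}.$$

Chance level is $\mathcal E(0)=1/2$. We fix any $\mathcal E_0\in(0,1/2)$ and define the sample complexity

$$P^*=\min\{P:\mathcal E(P)\le\mathcal E_0\}.$$

### C. Inverse response yields sample complexity

All logarithmic factors are expressed through

$$\lambda=2+\ln(NL/\kappa).$$

**Theorem 1.** *There are constants $c,C,D>0$, depending only on $\phi$, the task and $\mathcal E_0$, such that the following holds for all $L\ge1$, all $\rho,\kappa\in(0,1]$ and all $N\ge\lambda^D$.*

1. *$P^*\ge c\,\min\{1/\chi,\ N/\lambda^D\}$.*
2. *If $N\ge\lambda^D/\chi$, and if either $k_L\ge2$ or the task is linearly separable, then $P^*\le C/\chi$.*
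3. *If $k_L\ge2$, then $P^*\le C\,N\ln k_L$.*

*The lower bound also holds for Langevin training started from the prior, at every training time.*

For $k_L\ge2$ and every task, this gives

$$
P^*\asymp\frac1\chi\quad\text{if }N\chi\ge\lambda^D,\qquad\qquad \frac{cN}{\lambda^D}\le P^*\le CN\lambda\quad\text{otherwise}.\tag{5}
$$

Below, $c$ and $C$ may change from line to line and never depend on $N,L,\rho,\kappa$. Since $N\ge\lambda^D\ge2^D$ and $\lambda\ge\ln N$, we may assume $\lambda$ to be as large as needed by increasing $D$.

## III. Generalization and optimal scaling in residual networks

Both directions of the proof use the free energy

$$\mathcal F(Q)=\mathrm{KL}(Q\|Q_0)+\mathbb E_Q\mathcal L_{\mathcal T}.$$

It differs from $\mathrm{KL}(Q\|Q_{\mathcal T})$ by a constant. Hence the posterior minimizes it, and Langevin training cannot increase it.

### A. Small response prevents generalization

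For a set of inputs, define the kernel of the finite network by

$$\Phi^{(l)}_{\alpha\beta}=\frac1N\,\phi(h^{(l)}(x_\alpha))\cdot\phi(h^{(l)}(x_\beta)).$$

The main technical result, proved in Appendix D, is that the response bounds its largest eigenvalue even on very unlikely events.

**Proposition 2.** *There is a constant $D_0$ with the following property. Fix $J_*$, let $\lambda$ be sufficiently large, and suppose $M=\lfloor N/\lambda^{D_0}\rfloor\ge\lambda^{20}$. Take at most $M$ inputs such that $\sum_{\beta\ne\alpha}J(x_\alpha,x_\beta)\le J_*M$ for every $\alpha$. Then*

$$Q_0\big(\|\Phi^{(L)}\|>C(M\chi+\lambda^5)\big)\le2e^{-M},$$

*where $\|\cdot\|$ is the operator norm and $C$ depends only on $\phi$ and $J_*$.*

To deduce the lower bound we show that good networks are rare under the prior. This route to sample complexity is also taken in [10].

*Proof of Theorem 1(1).* Let $\zeta=(1/2-\mathcal E_0)/2$, $\mathcal B=\{\theta:\operatorname{err}\le1/2-\zeta\}$ and $J_*=2\bar J/\zeta$. Draw $M$ auxiliary inputs from $\mu$. Let $S$ be the set of indices $\alpha$ with $\sum_{\beta\ne\alpha}J(x_\alpha,x_\beta)\le J_*M$, and put

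$$Y=\frac1M\sum_{\alpha\in S}\Big[\sigma\big(y(x_\alpha)f(x_\alpha)\big)-\frac12\Big].$$

By Markov's inequality, each index lies outside $S$ with probability at most $\zeta/2$. For fixed $\theta\in\mathcal B$, the mean of $Y$ over the inputs is therefore at least $3\zeta/4$. Since $Y\le1/2$, we have $Y\ge\zeta/2$ with probability at least $\zeta/2$.

Now fix the inputs and the hidden weights. As a function of $w$, the variable $Y$ is odd and has Lipschitz constant at most $(\|\Phi^{(L)}\|/M)^{1/2}$, where the kernel is restricted to $S$. Gaussian concentration [22], Proposition 2 and Fubini's theorem give

$$
\frac\zeta2\,Q_0(\mathcal B)\le2e^{-M}+\exp\Big(-\frac{c}{\chi+\lambda^5/M}\Big)\le3e^{-cP_0},\qquad P_0=\min\Big\{\frac1\chi,\frac N{\lambda^D}\Big\}.
$$

Any distribution $Q$ with $\mathbb E_Q\operatorname{err}\le\mathcal E_0$ has $Q(\mathcal B)\ge\zeta$. By the data-processing inequality,

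$$
\mathrm{KL}(Q\|Q_0)\ge Q(\mathcal B)\ln\frac1{Q_0(\mathcal B)}-\ln2\ge cP_0-C.\tag{6}
$$

On the other hand, $\mathbb E_{Q_0}f(x)^2\le1$ implies $\mathcal F(Q_0)\le2P$ for every training set. So the posterior, and the law of Langevin training at any time, satisfy $\mathrm{KL}(Q\|Q_0)\le\mathcal F(Q)\le2P$. Reaching error $\mathcal E_0$ thus requires $2P\ge cP_0-C$. It also requires $P\ge1$, and the two inequalities together give the claim. ∎

### B. Signal propagation gives the price of a good network

The upper bounds follow from explicit trial distributions, constructed in Appendix E.

**Proposition 3.** *There is a distribution $Q$, independent of the training set, with $\mathbb E_Q\mathbb E_x\mathcal L(yf)\le\mathcal E_0/2$ and*

- *$\mathrm{KL}(Q\|Q_0)\le C/\chi$ under the assumptions of Theorem 1(2);*
- *$\mathrm{KL}(Q\|Q_0)\le CN\ln k_L$ under the assumptions of Theorem 1(3).*

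The first distribution changes only the readout. It points the readout along a vector that has been propagated through a linear network with the same weights. The second adds a rank-one term to each later weight matrix, which keeps the signal above the accumulating noise.

*Proof of Theorem 1(2) and (3).* We use a standard PAC-Bayes argument [11]. For each $\theta$,

$$\mathbb E_{\mathcal T}\,e^{-\mathcal L_{\mathcal T}}=(1-\operatorname{err})^P\le e^{-P\operatorname{err}}.$$

The Donsker–Varadhan inequality and $\mathcal F(Q_{\mathcal T})\le\mathcal F(Q)$ give

$$P\,\mathbb E_{Q_{\mathcal T}}\operatorname{err}\le\mathcal F(Q)+\ln\mathbb E_{Q_0}e^{P\operatorname{err}-\mathcal L_{\mathcal T}}.$$

By Jensen's inequality, the last term has non-positive mean over $\mathcal T$. Hence $\mathcal E(P)\le\mathcal E_0/2+\mathrm{KL}(Q\|Q_0)/P$. ∎

### C. Maximal response locates the optimal scaling

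**Corollary 4.** *Fix $N,L,\kappa$ with $N\ge\lambda^D$, for a sufficiently large $D$. Suppose the depth is large enough that $k_L\ge2$ at $\rho=1$. Then, for every task, $\min_\rho P^*\le C$. Every minimizer of $P^*$, and every maximizer of $\chi$, has the form*

$$
\rho^*=\frac1{\phi'(0)}\sqrt{\Big(\frac{e^{\Delta}}{\kappa}\Big)^{1/L}-1}\qquad\text{with }|\Delta|\le C.\tag{7}
$$

*Proof.* By continuity, some $\rho$ gives $k_L=2$. There $\chi\asymp1$ by (A4), so $P^*\le C$. A maximizer of $\chi$ therefore has $\chi\ge c$. By Theorem 1(1), so does a minimizer of $P^*$, once $D$ has been increased. Equation (3) gives $|\Delta|\le C$, and (7) is the definition of $\Delta$ solved for $\rho$. ∎

Equation (7) is the zero-bias estimate of [9], with $e^\Delta$ in place of their squared half dynamic range $(\mathcal V/2)^2$. For $L\gg\ln(1/\kappa)\gg1$ it becomes

$$\rho^*=\frac{1+o(1)}{\phi'(0)}\sqrt{\frac{\ln(1/\kappa)}{L}} .$$

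To leading order, the optimal scaling is the same for all tasks.

The theorem also gives the cost of missing the optimum. For wide networks and linearly separable tasks,

$$
P^*\asymp\begin{cases}e^{|\Delta|}&\text{if }\rho\text{ is too small }(\Delta\le0),\\ (1+\Delta)^{1-2/\pi}&\text{if }\rho\text{ is too large }(\Delta\ge0).\end{cases}
$$

The second line holds for every task once $k_L\ge2$. Undershooting is thus exponentially expensive in $|\Delta|$, while overshooting costs only a small power.

### D. Finite width cuts off the depth scaling

Consider an unscaled network, $\rho=\kappa=1$. By (5), its sample complexity grows as $L^{1-2/\pi}\approx L^{0.36}$ until the depth reaches

$$L\approx N^{\pi/(\pi-2)}\approx N^{2.75},$$

up to logarithms. Beyond this depth it stays at $N$, again up to logarithms.

In particular, a network of width $N=\lceil(\ln L)^{2D}\rceil$ learns every task from polylogarithmically many samples in $L$. All sufficiently wide networks of the same depth need a power of $L$.

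## IV. Discussion

The response function requires only the scalar recursion (2), yet it determines how much data a trained ResNet needs. Through (6) and Proposition 3, $1/\chi$ is the amount of information that training must supply before the network generalizes. Changing the hidden layers so as to amplify the signal costs about $N$. The sample complexity is the smaller of the two costs.

*Limitations.* We treat normalized inputs, zero biases and odd saturating activations. The constants depend on the task, including its dimension. In the narrow regime the two bounds differ by a power of $\lambda$. For $k_L<2$ and tasks that are not linearly separable, only the lower bound is proved. Corollary 4 locates the optimum up to a bounded shift of $\Delta$ and does not assert uniqueness.

The upper bounds concern the posterior and say nothing about the time needed to reach it. Noiseless gradient descent is not covered. Our error measures predicted probabilities, so the lower bound does not exclude that a vanishingly small ensemble average already has the correct sign.

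*Related works.* Xiao, Pennington and Schoenholz [12] relate signal propagation to the decay of the mean predictor at infinite width and fixed sample size. Hayou et al. [3] compare PAC-Bayes bounds for scaled and unscaled infinite-width ReLU ResNets. As they note, these are upper bounds only. Rubin, Davidovich and Ringel [10] bound sample complexity from below by a large deviation of the prior, which they estimate heuristically for deep networks. Buzaglo et al. [13] obtain upper bounds from the prior mass of narrow teachers. To our knowledge, none of these works gives matching bounds for non-linear finite-width ResNets of growing depth.

Finite-width posteriors of feed-forward networks have been studied by field theory [14], in linear and weakly non-linear models [15], by a Wishart ansatz [16] and by large deviations [17]. In [14], kernel adaptation is linked to the response function. For ResNets, recent work treats kernel fluctuations at initialization [18] and large-scale limits of training [19].

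The linearization in Appendix D is in the spirit of El Karoui and of Fan and Wang [20], who treat kernel matrices and feed-forward networks of fixed depth. Describing a ResNet by Brownian motion follows [21]. We use it as an exact embedding at finite depth.

*Outlook.* With biases, the decay exponent of [8] depends on the ratio of bias variance to weight variance. We expect the sample complexity to follow it. We also conjecture that $N\ln L$ is the true order at fixed large width as $L\to\infty$.

## Appendix A: Infinite-width recursion

Since $0<u\phi'(u)/\phi(u)\le1$, the ratio $\phi(u)/u$ is non-increasing for $u>0$. Hence $V$ is increasing, $V(k)/k$ is non-increasing, and for $s>0$

$$
|\phi(su)-\phi(u)|\le|s-1|\,|\phi(u)|,\qquad |V(sk)/V(k)-1|\le|s-1|.\tag{A1}
$$

Let $m$ be the cosine transform of $\phi'$. It is a Schwartz function, and

$$
\phi(u)=\int_0^\infty\sin(\omega u)\,\frac{m(\omega)}\omega\,d\omega,\qquad \sqrt{b(k)}=\int_0^\infty m(\omega)e^{-\omega^2k/2}d\omega.\tag{A2}
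$$

For small $k$, both $V(k)/k$ and $b(k)$ equal $\phi'(0)^2+O(k)$. For large $k$, we have $V(k)=1+O(k^{-1/2})$, and $\int\phi'=2$ gives $kb(k)=2/\pi+O(1/k)$. In particular $V(k)\asymp kb(k)\asymp\min(1,k)$. By (A2), $|kb'(k)|\le Cb(k)$.

For standard Gaussians $Z,Z'$ with correlation $z$, the Hermite expansion gives

$$F_k(z):=\frac{\mathbb E\,\phi(\sqrt kZ)\phi(\sqrt kZ')}{V(k)}=\sum_{j\text{ odd}}p_j(k)z^j,$$

with $p_j\ge0$, $\sum_jp_j=1$ and $p_1=kb/V$. Thus $1-p_1(k)$ is $O(k)$ for $k\le1$ and $\delta+O(k^{-1/2})$ for $k\ge1$.

Put

$$\gamma_l=1-k_l/k_{l+1},\qquad q_l=\gamma_l\,(1-p_1(k_l)).$$

We have $k_{l+1}/k_l\le1+C/(1+k_l)$. Comparing sums weighted by $\gamma_l$ with integrals over $dk/k$ yields

$$
\sum_l\gamma_l\le\lambda,\quad \sum_l\rho^2b_l\le C\lambda,\quad \sum_lq_l^2\le C,\quad \sum_{j<l}q_j=\delta\ln(1+k_l)+O(1).\tag{A3}
$$

From (2), $1-q_l=(1+\rho^2b_l)k_l/k_{l+1}$. Therefore

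$$
\frac{r_l}{k_l}=\prod_{j<l}(1-q_j)\asymp(1+k_l)^{-\delta},\qquad \chi\asymp V(k_L)\,(1+k_L)^{-\delta}.\tag{A4}
$$

While $k_l\le1$, we have $\ln(k_{l+1}/k_l)=\ln(1+\rho^2\phi'(0)^2)+O(k_{l+1}-k_l)$, and the errors sum to $O(1)$. Afterwards each layer increases both $k_l$ and $\Delta$ by an amount of order $\rho^2$. Hence $k_L\asymp e^\Delta$ for $\Delta\le0$ and $k_L\asymp1+\Delta$ for $\Delta\ge0$. With (A4), this proves (3).

## Appendix B: Gaussian averages at finite width

We write $\langle u,v\rangle_N=u\cdot v/N$, with norm $\|\cdot\|_N$, and set $R=e^{20\lambda}$. The symbol $\tilde O(\epsilon)$ denotes a quantity bounded by $\lambda^C\epsilon$, with $C$ independent of $\epsilon$.

### Embedding in continuous time

Realize $\sqrt\kappa\,W^{\rm in}$ as the value at time $\kappa$ of a matrix Brownian motion. Realize $\sqrt{k_{l+1}-k_l}\;W^{(l+1)}$ as the increment on $[k_l,k_{l+1}]$ of an independent matrix Brownian motion $B$.

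For a set of inputs, let $H_t$ be the matrix with one row per neuron and one column per input. On $[0,\kappa]$ it is the first Brownian motion applied to the inputs. On $[k_l,k_{l+1}]$ it is

$$H_t=H_{k_l}+\frac{(B_t-B_{k_l})\,\phi(H_{k_l})}{\sqrt{NV(k_l)}} .$$

The columns of $H_{k_l}$ are then exactly the signals $h^{(l)}(x_\alpha)$. The process $H$ is a continuous martingale with

$$d\langle H_{i\alpha},H_{j\beta}\rangle_t=\mathbf 1_{i=j}\,\Gamma_{t,\alpha\beta}\,dt .$$

Here $\Gamma_t=(x_\alpha\cdot x_\beta)$ for $t<\kappa$, and $\Gamma_t=\Phi^{(l)}/V(k_l)$ on $[k_l,k_{l+1})$. We put $A_t=\int_0^t\Gamma_s\,ds$ and $A^{(l)}=A_{k_l}$. Then $A^{(l+1)}=A^{(l)}+\rho^2\Phi^{(l)}$, and the diagonal entries of $A$ never exceed $1+L$.

### Averages over neurons

Neurons are dependent because $A$ is random. Nevertheless, averages over neurons are close to Gaussian averages with covariance $A$.

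**Lemma 5.** *Let $X_t\in\mathbb R^{N\times2}$ be a continuous local martingale with $X_0=0$ and $\langle X_{ia},X_{jb}\rangle_t=\mathbf 1_{i=j}A_{t,ab}$. Let $\lambda/\sqrt N\le\epsilon\le1/2$. Outside an event of probability $e^{-cN\epsilon^2}$, the following hold at all times at which $\operatorname{tr}A\le R$.*

*(a) For all $|\xi|\le R$, with $v=\xi^{\mathsf T}A\xi$,*

$$\big|\|X\xi\|_N^2-v\big|\le\epsilon v+\frac1R,\qquad \Big|\frac1N\sum_i\cos (X\xi)_i-e^{-v/2}\Big|\le\epsilon\min(1,v)+\frac1R .$$

*(b) Fix odd functions $\phi_1,\phi_2$ with Schwartz derivatives. If $|\xi_j|\le R^{1/4}$ and $\xi_j^{\mathsf T}A\xi_j\le v$ for $j=1,2$, where $v\in[R^{-1/4},R^{1/4}]$, then*

$$\big\langle\phi_1(X\xi_1),\phi_2(X\xi_2)\big\rangle_N=\mathbb E_{Z\sim\mathcal N(0,A)}\,\phi_1(\xi_1\cdot Z)\phi_2(\xi_2\cdot Z)+O\big(\lambda^2\epsilon\min(1,v)\big).$$

*Proof.* (a) For fixed $\xi$, the components of $X\xi$ are orthogonal and have the same bracket. By the Dambis–Dubins–Schwarz and Lévy theorems [23], $X_t\xi=\mathsf B(\xi^{\mathsf T}A_t\xi)$ for a standard Brownian motion $\mathsf B$ in $\mathbb R^N$.

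At a deterministic time $v$, the variables $\mathsf B_i^2$ and $1-\cos\mathsf B_i$ are independent across $i$. They are subexponential with scales $v$ and $\min(1,v)$. By Bernstein's inequality [22], both bounds hold without the term $1/R$, except with probability $4e^{-cN\epsilon^2}$.

Take grids of mesh $R^{-20}$ for $v\in[0,R^3]$ and for $\xi$, the latter containing the coordinate vectors. By Doob's inequality, $\mathsf B$ moves by at most $2R^{-10}$ in $\|\cdot\|_N$ between two grid times, except with probability $e^{-cN}$. The union bound costs a factor $R^C$, which is absorbed because $N\epsilon^2\ge\lambda^2$. This proves (a) for grid vectors at all times, with $R^{-2}$ in place of $1/R$.

In particular, both columns of $X$ have $\|\cdot\|_N\le2\sqrt R$. All quantities in (a) are therefore $CR^2$-Lipschitz in $\xi$, which extends the bounds to all $\xi$.

(b) Restrict the sine representation (A2) of $\phi_j$ to $\omega\in[R^{-1},R^{1/2}]$. This changes $\phi_j(u)$ by at most $C(1+|u|)/R$. By (a), it changes each side of (b) by at most $C(1+v)/R$.

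Write each product of sines as a difference of cosines and apply (a). At frequencies $\omega,\omega'$ the error is at most $(1+\omega)^2(1+\omega')^2\epsilon\min(1,v)+1/R$. Each of the two frequency integrals contributes a factor at most $C\lambda$. ∎

## Appendix C: Kernel for two inputs

**Lemma 6.** *Let $\lambda/\sqrt N\le\epsilon\le\lambda^{-D_1}$, with $D_1$ a sufficiently large constant. For two inputs $x,x'$, put*

$$z_l=A_{12}^{(l)}/k_l,\qquad \hat z_l=A^{(l)}_{12}\big/\big(A^{(l)}_{11}A^{(l)}_{22}\big)^{1/2}.$$

*On the event of Lemma 5 for $X=H$, the following hold for all $l\le L$.*

*(a) Both $A^{(l)}_{aa}/k_l$ and $\Phi^{(l)}_{aa}/V(k_l)$ equal $1+\tilde O(\epsilon)$.*

*(b) $\Phi^{(l)}_{12}/V(k_l)=F_{k_l}(\hat z_l)+\tilde O(\epsilon)$ and $\hat z_l=z_l+\tilde O(\epsilon)$.*

*(c) If $J=J(x,x')\le e^{2\lambda}$, then*

$$|\Phi^{(l)}_{12}|/V(k_l)\le C\min(J,\lambda^2)\,(1+k_l)^{-\delta}+\tilde O(\epsilon).$$

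*Proof.* Let $e_l=|A^{(l)}_{aa}/k_l-1|$. While $e_l\le1/2$, Lemma 5(b) and (A1) give $|\Phi^{(l)}_{aa}/V(k_l)-1|\le e_l+\tilde O(\epsilon)$. Hence $e_{l+1}\le e_l+\gamma_l\tilde O(\epsilon)$, and (A3) gives (a). Part (b) follows from Lemma 5(b), using (A1) to replace both variances by $k_l$.

For (c), we first treat pairs that are already separated and then show that close pairs separate.

*Separated pairs.* Since $|F_k(z)|\le p_1|z|+(1-p_1)|z|^3$, part (b) implies

$$|z_{l+1}|\le\psi_l(|z_l|)+\gamma_l\tilde O(\epsilon),\qquad\psi_l(z)=(1-q_l)z+q_lz^3 .$$

Suppose that $J_n:=(1-\hat z_n^2)^{-1/2}\le\lambda^2$ at some layer $n$. Define $\bar z_n=|\hat z_n|$ and $\bar z_{l+1}=\psi_l(\bar z_l)$. For $0<z\le1$, the inequality $(1-u)^{-2}\ge1+2u$ gives

$$\psi_l(z)^{-2}-1\ge(1+2q_l)(z^{-2}-1).$$

Together with (A3), this yields

$$\bar z_l^2\le\min\Big\{1,\ CJ_n^2\exp\Big(-2\sum_{j=n}^{l-1}q_j\Big)\Big\},\qquad\text{and hence}\qquad\sum_{l\ge n}q_l\bar z_l^2\le\ln J_n+C.$$

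The excess $d_l=(|z_l|-\bar z_l)_+$ satisfies $d_n=\tilde O(\epsilon)$ and

$$d_{l+1}\le\big(1+3q_l(\bar z_l+d_l)^2\big)d_l+\gamma_l\tilde O(\epsilon).$$

While $d_l\le1/\lambda$, the product of the prefactors is at most $CJ_n^6$. By induction, $d_l=\tilde O(\epsilon)$ throughout. Thus

$$
|z_l|\le CJ_n\Big(\frac{1+k_n}{1+k_l}\Big)^{\delta}+\tilde O(\epsilon)\qquad(l\ge n).\tag{C1}
$$

Since $|F_k(z)|\le|z|$, taking $n=0$ proves (c) when $J\le\lambda^2$.

*Close pairs.* Consider the conditional variance

$$\varsigma_l^2=A_{22}^{(l)}-\frac{(A_{12}^{(l)})^2}{A_{11}^{(l)}}=\min_{s}\,(-s,1)A^{(l)}(-s,1)^{\mathsf T}.$$

It satisfies $\varsigma_0^2=\kappa/J^2\ge e^{-5\lambda}$ and

$$
\varsigma_{l+1}^2\ge\varsigma_l^2+\rho^2\min_s\big\|\phi(h^{(l)}(x'))-s\,\phi(h^{(l)}(x))\big\|_N^2.\tag{C2}
$$

We claim that the minimum in (C2) is at least $c\varsigma_l^2/\sqrt{k_l}$ whenever $\varsigma_l\le1$ and $1\le k_l\le\lambda^3$.

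Write the two signals of a neuron as $u$ and $\beta u+\varsigma_lv$, where $\beta=A_{12}/A_{11}\in[-2,2]$. Under $\mathcal N(0,A)$, the coordinates $u$ and $v$ are independent, with variances $A_{11}$ and $1$.

Because $u\phi'/\phi$ is monotone, so is $\phi(\beta u)/\phi(u)$ on $u>0$. For any $s$, the function $\phi(\beta u)-s\phi(u)$ therefore keeps its sign on $I=[0,1]$ or on $I=[1,2]$. Choose $I'=[1,2]$ if it is non-negative there, and $I'=[-2,-1]$ otherwise. Since $\phi'\ge c$ on $[-6,6]$,

$$|\phi(\beta u+\varsigma_lv)-s\phi(u)|\ge c\,\varsigma_l\qquad\text{for }(u,v)\in\pm(I\times I').$$

To count the neurons in these two squares, take the product of the tent functions of height one on $I$ and $I'$, and then its even part. The Fourier transform of a tent is a Fejér kernel. So this test function is a mixture of cosines with total weight at most one, and frequencies above $N$ carry weight $O(1/N)$. The remaining frequencies correspond to $|\xi|\le CN/\varsigma_l\le R$.

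By Lemma 5(a), the average of the test function over neurons is within $O(\epsilon)$ of its Gaussian average, which is at least $c/\sqrt{k_l}$. This proves the claim.

In this range, (C2) now gives

$$\ln\varsigma_{l+1}^2-\ln\varsigma_l^2\ge c\rho^2/\sqrt{k_l}\ge c\big(\sqrt{k_{l+1}}-\sqrt{k_l}\big).$$

Unless the network ends earlier, $\varsigma_n>1$ at some layer with $k_n\le C\lambda^2$. There $J_n=(A_{22}^{(n)})^{1/2}/\varsigma_n\le C\lambda$. Since $1+2\delta<2$, (C1) gives the bound in (c) with the factor $\lambda^2$ for all $l\ge n$. For layers with $k_l\le C\lambda^2$, that bound already follows from (a). ∎

## Appendix D: Kernel for many inputs

We prove Proposition 2. The entrywise errors of Lemma 6 are too large to be summed over $M$ inputs. We instead show that $\Phi^{(l)}$ is close to $b_lA^{(l)}$ in operator norm. The matrix $A^{(l)}$ then follows the same linear recursion as the response $r_l$.

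We use three standard facts, where $\circ$ is the entrywise product.

- If $X$ is positive semidefinite, then $\|X\circ Y\|\le\max_\alpha X_{\alpha\alpha}\,\|Y\|$ for every $Y$ (Schur's inequality [24]).
- A continuous martingale started at zero satisfies $\|\mathcal M_t\|_{L^p}\le C\sqrt p\,\|\langle\mathcal M\rangle_t^{1/2}\|_{L^p}$ for $p\ge2$ [25].
- For a random square matrix $X$ of size at most $M$, the $L^M$ norm of $\|X\|$ is at most $162\sup_{|u|=|v|=1}\|u^{\mathsf T}Xv\|_{L^M}$. This follows from a $1/4$-net with at most $9^M$ points [22].

### Setup

Take $\epsilon=\lambda^{-D_0/3}$, so that $M=\lfloor N\epsilon^3\rfloor$, and put $\epsilon'=\lambda^{-20}$. Let $\bar c_\omega(s)$ be the vector of column means of $\cos(\omega H_s)$. Let $\mathcal G_t$ be the event that for all $s\le t$, all $\alpha\ne\beta$ and all $0<\omega\le R$,

$$
\begin{gathered}
|\Gamma_{s,\alpha\alpha}-1|\le\epsilon',\qquad|\bar c_{\omega,\alpha}(s)-e^{-\omega^2s/2}|\le\epsilon',\\
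|\Gamma_{s,\alpha\beta}|\le C\min\{J(x_\alpha,x_\beta),\lambda^2\}(1+s)^{-\delta}+\epsilon'.
\end{gathered}\tag{D1}
$$

For $D_0$ large, Lemmas 5 and 6 show that $\mathcal G_{k_L}$ fails with probability at most $M^2e^{-cN\epsilon^2}\le e^{-M}$. We also have $\sqrt{M/N}\le\epsilon'$.

For a matrix observed at time $t$, write

$$[\![X_t]\!]=\big(\mathbb E\,\|X_t\|^M\mathbf 1_{\mathcal G_t}\big)^{1/M}.$$

The events $\mathcal G_t$ are adapted and decreasing. On $\mathcal G_t$ we may therefore insert $\mathbf 1_{\mathcal G_s}$ into any ordinary or stochastic integral over $s\le t$.

We will prove that, for a large constant $K$ and all $s\le k_L$,

$$
[\![\Gamma_s]\!]\le\Lambda_s:=K\big(M(1+s)^{-\delta}+\lambda^5\big).\tag{D2}
$$

At $s=k_L$, Markov's inequality and (A4) then give Proposition 2. All constants $C$ below are independent of $K$.

Let $l_1$ be the first layer with $k_{l_1}\ge\lambda^{20}$. For $s<k_{l_1}$, summing (D1) along rows gives

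$$
\|\Gamma_s\|\le CM(1+s)^{-\delta}\quad\text{on }\mathcal G_s.\tag{D3}
$$

If there is no such layer, (D3) holds up to $s=k_L$ and we are done. Otherwise we proceed by induction. Fix $l\ge l_1$, put $T=k_l$, and assume (D2) for $s<T$.

### Equations for the Fourier modes

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$ act on the neuron index. Let $U_\omega$ denote either $\sin(\omega H)/\sqrt N$ or $\Pi\cos(\omega H)/\sqrt N$. Its columns have length at most one. For two positive frequencies put $G=U_\omega^{\mathsf T}U_{\omega'}$, called $G^{\sin}$ or $G^{\cos}$ respectively.

Let $\mathcal D$ be the diagonal part of $\Gamma$. We have $G(0)=0$, and Itô's formula gives

$$
dG=-\tfrac12(\omega^2\mathcal DG+\omega'^2G\mathcal D)\,dt+\omega\omega'\,\Gamma\circ\mathcal Z\,dt+d\mathcal M,\tag{D4}
$$

where

$$\mathcal Z=G^{\cos}+\bar c_\omega\bar c_{\omega'}^{\mathsf T}\ \text{ for }G^{\sin},\qquad\mathcal Z=(1-1/N)\,G^{\sin}\ \text{ for }G^{\cos}.$$

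For unit vectors $u,v$, the martingale part is

$$u^{\mathsf T}d\mathcal M\,v=\frac1{\sqrt N}\sum_i\Big[\omega\,(U_{\omega'}v)_i\,u^{(i)}+\omega'(U_\omega u)_i\,v^{(i)}\Big]\cdot dH_i .$$

Here $u^{(i)}$ and $v^{(i)}$ are $u$ and $v$ multiplied entrywise by cosines or negative sines, so they have length at most one. The rows $H_i$ are orthogonal martingales. Hence

$$
\frac{d\langle u^{\mathsf T}\mathcal Mv\rangle}{dt}\le\frac2N\|\Gamma\|\big(\omega^2\|U_{\omega'}\|^2+\omega'^2\|U_\omega\|^2\big).\tag{D5}
$$

Put $\nu=(\omega^2+\omega'^2)/2$. Variation of constants in (D4) gives

$$
G(t)=\omega\omega'\int_0^te^{-\nu(t-s)}\,\Gamma_s\circ\mathcal Z_s\,ds+\mathcal R(t).\tag{D6}
$$

The remainder $\mathcal R$ is the integral, with the same exponential weight, of $d\mathcal M$ and of the terms containing $\mathcal D-I$.

### Bound on the fluctuations

Let $\vartheta=\min(1,\omega\sqrt T)$ and $\vartheta'=\min(1,\omega'\sqrt T)$. For $s\le t\le T$ we have $\Lambda_s\le(t/s)^\delta\Lambda_t$. Since $2\delta<1$, splitting the integral at $t/2$ and using Cauchy–Schwarz gives

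$$
\int_0^te^{-\nu(t-s)}(t/s)^{2\delta}\,ds\le C\min\Big\{\frac1\nu,\ \frac{\vartheta^2}{\omega^2},\ \frac{\vartheta'^2}{\omega'^2},\ \frac{\vartheta\vartheta'}{\omega\omega'}\Big\}.\tag{D7}
$$

Suppose that $[\![U_\omega^{\mathsf T}U_\omega(s)]\!]\le Y\vartheta^2\Lambda_s$ for all $s\le T$, and likewise for $\omega'$. Then $[\![G(s)]\!]\le Y\vartheta\vartheta'\Lambda_s$. Bound the terms containing $\mathcal D-I$ by (D1). Bound the martingale term by (D5), the martingale moment inequality and the net inequality. With Minkowski's inequality and (D7), this gives

$$[\![\mathcal R(t)]\!]\le C\big(\epsilon'Y+\sqrt{MY/N}\big)\,\vartheta\vartheta'\Lambda_t.$$

Now take $\omega=\omega'$, and let $Y$ be the smallest admissible constant. It is finite because $\|G\|\le M$. The matrix $\mathcal Z$ is now positive semidefinite with diagonal at most one, so $\|\Gamma\circ\mathcal Z\|\le\|\Gamma\|$. Equation (D6) yields $Y\le C+C\epsilon'(Y+\sqrt Y)$, and thus $Y\le C$. For all frequencies and all $t\le T$ we conclude that

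$$
[\![U_\omega^{\mathsf T}U_\omega(t)]\!]\le C\vartheta^2\Lambda_t,\qquad[\![\mathcal R(t)]\!]\le C\epsilon'\vartheta\vartheta'\Lambda_t.\tag{D8}
$$

### Bound on the non-linear term

On $\mathcal G_s$, the off-diagonal entries of $\Gamma_s$ are at most $\epsilon_s:=C\lambda^2s^{-\delta}+\epsilon'$ in absolute value. For $u\le s$, consider the triple product

$$\Gamma_s\circ\Gamma_u\circ G^{\sin}(u).$$

Its diagonal entries are at most $4$ in absolute value. Each row of $\Gamma_u$ has length at most $(2\|\Gamma_u\|)^{1/2}$. Each row of $G^{\sin}(u)$ has length at most $\|U_{\omega'}(u)\|$. By Cauchy–Schwarz, the absolute off-diagonal row sums of the triple product are at most

$$\epsilon_s\,(2\|\Gamma_u\|)^{1/2}\,\|U_{\omega'}(u)\|.$$

The same holds for columns, with $U_\omega$. The operator norm is at most the geometric mean of the largest absolute row and column sums. By (D2) and (D8), the triple product therefore has $[\![\cdot]\!]\le4+C\epsilon_s\Lambda_u$.

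Insert (D6) for $G^{\cos}(s)$ into $\Gamma_s\circ G^{\cos}(s)$. Apply the bound just proved to the integral, and Schur's inequality to $\Gamma_s\circ\mathcal R(s)$. This gives

$$
[\![\Gamma_s\circ G^{\cos}(s)]\!]\le C(1+\epsilon_s\Lambda_s).\tag{D9}
$$

For $\omega,\omega'\le R$, condition (D1) also gives, in operator norm,

$$\Gamma_s\circ\bar c_\omega\bar c_{\omega'}^{\mathsf T}=\operatorname{diag}(\bar c_\omega)\,\Gamma_s\operatorname{diag}(\bar c_{\omega'})=e^{-\nu s}\Gamma_s+O(\epsilon'\|\Gamma_s\|).$$

Use both estimates in (D6) for $G^{\sin}(T)$. Since $\epsilon_s\Lambda_s\le(T/s)^{2\delta}\epsilon_T\Lambda_T$, (D7) yields

$$
[\![G^{\sin}(T)-\omega\omega'e^{-\nu T}A_T]\!]\le C\vartheta\vartheta'(1+\epsilon_T\Lambda_T)\le C\vartheta\vartheta'\lambda^{-5}\Lambda_T .\tag{D10}
$$

The last step uses $T\ge\lambda^{20}$, $20\delta>7$ and $\Lambda_T\ge\lambda^5$. If a frequency exceeds $R$, the left side is still at most $C\vartheta\vartheta'\Lambda_T$, by (D8) and $[\![A_T]\!]\le CT\Lambda_T$.

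Integrate (D10) against $m(\omega)m(\omega')/(\omega\omega')$. We have $\int\vartheta|m|\,d\omega/\omega\le C\lambda$, and frequencies above $R$ have weight $O(1/R)$. By (A2),

$$
[\![\Phi^{(l)}-b_lA^{(l)}]\!]\le C\lambda^{-3}\Lambda_{k_l}.\tag{D11}
$$

### Closing the induction

Estimate (D11) holds at all layers $j$ from $l_1$ to $l$. For $l_1\le j<l$ it gives

$$[\![A^{(j+1)}]\!]\le(1+\rho^2b_j)[\![A^{(j)}]\!]+C\rho^2\lambda^{-3}\Lambda_{k_j}.$$

In this range $r_j\asymp k_j^{1-\delta}$ and $\rho^2\asymp k_{j+1}-k_j$. By (D3), $[\![A^{(l_1)}]\!]\le CMr_{l_1}$. Dividing by $r_{j+1}$ and summing gives

$$\frac{[\![A^{(l)}]\!]}{r_l}\le CM+CK\lambda^{-3}\big(M\lambda+\lambda^5k_l^\delta\big).$$

Multiply by $b_lr_l\asymp k_l^{-\delta}$ and use (D11) once more:

$$[\![\Phi^{(l)}]\!]\le C\big(K^{-1}+\lambda^{-2}\big)\Lambda_{k_l}.$$

For $s\in[k_l,k_{l+1})$ we have $\Gamma_s=\Phi^{(l)}/V(k_l)$, with $V(k_l)\ge c$ and $\Lambda_s\ge\Lambda_{k_l}/2$. So (D2) extends to this interval when $K$ and $\lambda$ are large. This completes the induction and proves Proposition 2. ∎

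## Appendix E: Trial distributions

We prove Proposition 3. Throughout, $\epsilon=\lambda/\sqrt N$, and a *good event* has probability at least $1-e^{-c\lambda^2}$. It may depend on the test input $x$, with bounds uniform in $x$. We write $A_{gg}$, $A_{gh}$ and $A_{hh}$ for the brackets of vector processes $g$ and $h$, as in Lemma 5.

### Seeding the target

**Lemma 7.** *Fix an odd continuous function $\tau$ on the sphere. If $k_L\ge2$, let $n$ be the first layer with $k_n\ge2$. Otherwise assume that $\tau$ is linear, and let $n=0$. There is a deterministic linear combination $g^{(n)}$ of signals $h^{(n)}(x_j)$ with $\mathbb E\|g^{(n)}\|_N^4\le Cr_n^2$ and the following property. For every $x$, with $h=h(x)$, on a good event*

$$A^{(n)}_{gg}\le Cr_n,\qquad\big|A^{(n)}_{gh}/r_n-\tau(x)\big|\le1 .$$

*The constants may depend on $\tau$.*

*Proof.* If $n=0$ and $\tau(x)=u\cdot x$, take $g^{(0)}=\sqrt\kappa\,W^{\rm in}u$.

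Otherwise $2\le k_n\le3$ and $r_n\asymp1$. Define the infinite-width correlation by

$$\mathsf K_0(z)=z,\qquad \mathsf K_{l+1}=(1-\gamma_l)\mathsf K_l+\gamma_lF_{k_l}(\mathsf K_l).$$

For $k\le2$, the Lipschitz constant of $F_k$ is $F_k'(1)=k\,\mathbb E\phi'(\sqrt kZ)^2/V(k)\le1+Ck$. Since $\prod_{l<n}(1+C\gamma_lk_l)\le C$, Lemma 6(b) gives

$$A^{(n)}(x',x)=k_n\mathsf K_n(x'\cdot x)+\tilde O(\epsilon).$$

Write $\mathsf K_n(z)=\sum_{j\text{ odd}}\beta_jz^j$. Then $\beta_j\ge0$, $\sum\beta_j=1$ and $\sum j\beta_j\le C$. As $\rho$ and $\kappa$ vary, these sequences form a relatively compact subset of $\ell^1$.

For $l<n$, the linear coefficient of $\mathsf K_l$ is $r_l/k_l\ge c$. Therefore

$$\beta_j\ge\frac13\sum_{l<n}(k_{l+1}-k_l)\,p_j(k_l)\,c^j .$$

The layers $l<n$ with $k_{l+1}>1$ have $k_l\in[1/C,2]$, and their increments sum to at least one. For each $j_0$, the function $\sum_{j>j_0}p_j(k)c^j$ is continuous and positive on $[1/C,2]$, because $\phi$ is not a polynomial. Hence every kernel $\mathsf K$ in the closure of the family has infinitely many positive coefficients.

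For such a kernel, the functions $x\mapsto\mathsf K(x'\cdot x)$ span a dense subspace of the odd continuous functions. This is the classical argument for dot-product kernels [26, 3]. If an odd signed measure $\eta$ annihilates them, then $\sum_j\beta_j|\int x^{\otimes j}d\eta|^2=0$. Its moment tensors thus vanish for arbitrarily large odd $j$. Taking traces, they vanish for all odd $j$, so $\eta=0$.

An approximation of $\tau$ for one kernel remains valid for nearby kernels. By compactness, there is a finite list of choices $(\alpha_j,x_j)_j$, one of which always satisfies

$$\sup_x\Big|\sum_j\alpha_j\mathsf K_n(x_j\cdot x)-\tau(x)\Big|\le\frac12 .$$

Set $g^{(n)}=(r_n/k_n)\sum_j\alpha_jh^{(n)}(x_j)$. The bracket bounds follow. The moment bound follows from the martingale moment inequality, since $A^{(n)}(x_j,x_j)$ is at most $4$ on a good event and at most $1+L$ always. ∎

### Overlap with the activations

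Let $(g,\tilde h)$ be a process as in Lemma 5, and let $h=\tilde h+sg$ at some layer, with a possibly random $|s|\le e^{2\lambda}$. Define $A_{gh}$ and $A_{hh}$ by bilinearity. Suppose $A_{gg}\le Cr$ for a deterministic $r\in[e^{-\lambda},e^{\lambda}]$, and $A_{hh}\in[R^{-1/4},R^{1/4}]$. Then, on a good event and simultaneously for all layers,

$$
\langle g,\phi(h)\rangle_N=\sqrt{b(A_{hh})}\;A_{gh}+\tilde O\Big(\epsilon\sqrt{r\min(1,A_{hh})}\Big).\tag{E1}
$$

Indeed, by the exponential martingale inequality [23], on a good event $A_{gg}\le Cr$ implies $\max_i|g_i|\le\lambda\sqrt r$. Choose an odd, smooth, compactly supported $\phi_1$ with $\phi_1(u)=u$ on $[-1,1]$. Apply Lemma 5(b) to $\phi(h)$ and to $\phi_1$ evaluated at $\lambda^{-1}\sqrt{\min(1,A_{hh})/r}\;g$. On the network this argument lies in $[-1,1]$. In the Gaussian average, replacing $\phi_1$ by the identity costs $e^{-c\lambda^2}$. Gaussian integration by parts gives (E1).

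### Adapting the readout

Choose an odd continuous $\tau$ with $\mathbb E_x\mathcal L(y\tau)$ as small as needed. To find one, approximate $y$ in $L^1$ of the symmetrized measure by a continuous function bounded by one, take the odd part, and multiply by a large constant. For a linearly separable task, $\tau$ can be taken linear.

Draw all hidden weights from the prior, and propagate the seed linearly:

$$g^{(l+1)}=g^{(l)}+\rho\sqrt{b_l/N}\;W^{(l+1)}g^{(l)},\qquad l\ge n .$$

We interpolate $g$ with the same Brownian motion as $h$. By (2), $\mathbb E\|g^{(L)}\|_N^2\le Cr_L$. The brackets obey

$$A^{(l+1)}_{gg}=A^{(l)}_{gg}+\rho^2b_l\|g^{(l)}\|_N^2,\qquad A^{(l+1)}_{gh}=A^{(l)}_{gh}+\rho^2\sqrt{b_l}\,\langle g^{(l)},\phi(h^{(l)})\rangle_N .$$

Lemma 5(a) and (A3) give $A^{(l)}_{gg}\le Cr_l$ on a good event. Equation (E1), Lemma 6(a) and $b_lk_l\asymp\min(1,k_l)$ then give

$$\langle g^{(l)},\phi(h^{(l)})\rangle_N=\sqrt{b_l}\,\Big(A^{(l)}_{gh}+\tilde O\big(\epsilon\sqrt{r_lk_l}\big)\Big).$$

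So $A^{(l)}_{gh}/r_l$ changes by $\rho^2b_l\,\tilde O(\epsilon\sqrt{k_l/r_l})$ per layer. By (A4), $k_l/r_l\le k_L/r_L=b_Lk_L/\chi\le1/\chi$. Summing with (A3) yields

$$
\bar f(x):=\frac{\langle g^{(L)},\phi(h^{(L)})\rangle_N}{\sqrt{b_L}\,r_L}=\frac{A^{(n)}_{gh}}{r_n}+\tilde O\Big(\frac1{\sqrt{N\chi}}\Big).
$$

If $N\chi\ge\lambda^D$, it follows that $|\bar f(x)-\tau(x)|\le2$ on a good event.

Define $Q$ by drawing $w$ with identity covariance and mean $g^{(L)}/(\sqrt{Nb_L}\,r_L)$. Then

$$\mathrm{KL}(Q\|Q_0)=\frac{\mathbb E\|g^{(L)}\|_N^2}{2b_Lr_L^2}\le\frac C{b_Lr_L}=\frac C\chi .$$

Given the hidden weights, $f(x)$ is Gaussian with mean $\bar f(x)$ and variance at most one. Since $\mathcal L(u+v)\le e^{|v|}\mathcal L(u)$, the good event contributes at most an absolute constant times $\mathbb E_x\mathcal L(y\tau)$ to the test loss. By Cauchy–Schwarz, its complement contributes at most $C\chi^{-1/2}e^{-c\lambda^2}$. This is small because $1/\chi\le N$. The first part of Proposition 3 follows.

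### Adapting the hidden layers

If $2\le k_L\le4$, then $\chi\asymp1$ and the preceding construction suffices, after increasing $D$. So let $k_L\ge4$. Below, $c_\phi$ and $C_\phi$ depend only on $\phi$, and $\tau$ is chosen at the end.

Draw the layers up to $n$ from the prior and freeze the seed $g=g^{(n)}$. For $l\ge n$, set

$$W^{(l+1)}=\tilde W^{(l+1)}+\frac{B_1\rho}{\sqrt{Nk_l}}\,gg^{\mathsf T},\qquad w=\tilde w+B_0\frac g{|g|},$$

where $\tilde W^{(l+1)}$ and $\tilde w$ are standard Gaussian and $B_0,B_1$ are constants. This defines $Q$, and

$$\mathrm{KL}(Q\|Q_0)=\frac{B_1^2N}2\,\mathbb E\|g\|_N^4\sum_{l=n}^{L-1}\frac{\rho^2}{k_l}+\frac{B_0^2}2\le CN\ln k_L .$$

Under $Q$ we can write $h^{(l)}=\tilde h^{(l)}+s_lg$. Here $\tilde h$ equals $h$ up to layer $n$ and afterwards collects the increments driven by $\tilde W$, while

$$s_n=0,\qquad s_{l+1}=s_l+\frac{B_1\rho^2}{\sqrt{k_l}}\,\langle g,\phi(h^{(l)})\rangle_N .$$

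Lemma 5 applies to $(g,\tilde h)$ under $Q$. On a good event $|s_l|\le CB_1L$. Put

$$v_g=A^{(n)}_{gg},\qquad a_l=A^{(l)}_{gh}=a_n+s_lv_g .$$

Consider an input with $y(x)\tau(x)\ge2$. By symmetry we may take $y(x)=1$. On a good event, $a_n\ge r_n\ge c_1\sqrt{k_n}$ for a constant $c_1>0$. Also $c\le v_g\le C$, where the lower bound follows from $a_n^2\le4v_g$.

Since $|\phi|\le1$, we have $A^{(l)}_{\tilde h\tilde h}\le4+\rho^2(l-n)\le C_\phi k_l$. Hence

$$\frac{a_l^2}{v_g}\le A^{(l)}_{hh}=A^{(l)}_{\tilde h\tilde h}+\frac{a_l^2-a_n^2}{v_g}\le C_\phi k_l+\frac{a_l^2}{v_g}.$$

As long as $a_l\ge c_1\sqrt{k_l}$, equation (E1) applies and gives

$$
\langle g,\phi(h^{(l)})\rangle_N\ge c_\phi\min\Big\{\frac{a_l}{\sqrt{k_l}},\sqrt{v_g}\Big\}-\tilde O(\epsilon)\ge c,\tag{E2}
$$

with $c$ independent of $B_1$. It follows that

$$a_{l+1}-a_l\ge cB_1\big(\sqrt{k_{l+1}}-\sqrt{k_l}\big).$$

For large $B_1$, the inequality $a_l\ge c_1\sqrt{k_l}$ therefore persists to the last layer. Moreover,

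$$a_L\ge cB_1\big(\sqrt{k_L}-\sqrt3\big)\ge\sqrt{v_gk_L}.$$

Given the hidden weights, $f(x)$ has variance at most one and mean

$$\bar f(x)=B_0\,\langle g,\phi(h^{(L)})\rangle_N/\|g\|_N .$$

We always have $|\bar f|\le B_0$. For the inputs considered, (E2) and $\|g\|_N\le2\sqrt{v_g}$ give $y\bar f\ge c_\phi B_0$ on a good event. Thus

$$\mathbb E_Q\mathbb E_x\mathcal L(yf)\le C_\phi\,\mathcal L(c_\phi B_0)+(B_0+2)\big[\mu(y\tau<2)+e^{-c\lambda^2}\big].$$

First choose $B_0$ so that the first term is at most $\mathcal E_0/4$. Next choose $\tau$ close to $3y$ in $L^1(\mu)$, so that $(B_0+2)\,\mu(y\tau<2)\le\mathcal E_0/8$. Finally choose $B_1$, and then $D$, sufficiently large. The test loss is then at most $\mathcal E_0/2$, which proves the second part of Proposition 3. ∎
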